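# Complexity of Non-Gaussian Anisotropic Random Landscapes and a Criterion for the Glass Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean number $\langle N_{tot}\rangle$ of stationary points of an $N$-dimensional parabolic well perturbed by a smooth stationary Gaussian field and a Poisson superposition of stationary waves. The directions of the waves are arbitrary, and their curvatures need only have finite variance. An explicit variational expression is shown to bound $\ln\langle N_{tot}\rangle$ from below for every $N$. It is exact up to $o(N)$ when the disorder has bounded strength and its directions satisfy a fourth-moment incoherence condition, and we determine precisely when it vanishes. For bounded, sign-symmetric curvatures and disorder of comparable strength in all directions, a phase of vanishing complexity exists if and only if the incoherence condition holds. Finally, we treat a prescribed number of waves proportional to $N$.

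---

Counting the stationary points of a random function of many variables is a basic problem in the theory of glasses, of pinned elastic media and of statistical inference. Much of our understanding comes from the landscape

$$
\mathcal H(x)=\frac\mu2|x|^2+V(x),\qquad x\in\mathbb R^N,\quad \mu>0 .\tag{1}
$$

Fyodorov [1] took $V$ to be Gaussian with covariance $Nf(|x-x'|^2/2N)$. He found that the complexity $\Sigma=\lim N^{-1}\ln\langle N_{tot}\rangle$ equals

$$
\Sigma=\frac12\Big(\frac{\mu^2}{J^2}-1\Big)-\ln\frac\mu J\quad\text{for }\mu<J=\sqrt{f''(0)},\tag{2}
$$

and vanishes for $\mu\ge J$. Brackets denote the ensemble average.

This result was extended to minima and radial wells [2], and to fields with isotropic increments [3]. Ben Arous, Bourgade and McKenna [4] proved its analogues for anisotropic wells and for the elastic manifold on a fixed lattice, confirming formulas of Fyodorov and Le Doussal [5]. In these works the disorder is Gaussian and isotropic, at least on each lattice site. Non-Gaussian superpositions of waves with uniformly distributed directions were introduced by Lacroix-A-Chez-Toine, Belga Fedeli and Fyodorov [6] and studied further in [7], at the level of rigour of theoretical physics. Related sums on the sphere were treated in [8], and a recent supersymmetric approach to the modulus of the determinant is given in [9].

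In the present paper we remove Gaussianity and isotropy together, and identify the property of the disorder on which the transition depends. We take

$$
V(x)=V_0(x)+\sum_j\varphi_j(u_j\cdot x).\tag{3}
$$

Here $V_0$ is any centred stationary Gaussian field with $C^2$ realizations. The sum is independent of $V_0$ and contains a Poisson number of independent, identically distributed waves. Each $u_j$ is a random unit vector. Given $u_j$, the profile $\varphi_j$ is a stationary $C^2$ process on the line, whose law may depend on $u_j$. We require only that the curvature $T_j=\varphi_j''(0)$ have finite variance. Either term in (3) may be absent, and all data may depend on $N$.

The Hessian is $H=\nabla^2V(0)=H_0+\sum_jT_ju_ju_j^T$. Let $\nu$ be the intensity measure of the points $(T_j,u_j)$. By stationarity, $T_j$ has mean zero given $u_j$. If $\varrho$ is the spectral measure of $V_0$, let $\sigma_0$ be the image of $|k|^4\varrho(dk)$ under $k\mapsto(0,k/|k|)$. The law of $H$ is determined by the finite measure

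$$
\sigma=\sigma_0+T^2\nu
$$

on pairs $(T,u)$, which we assume to be nonzero. Define

$$
D=\langle H^2\rangle=\int uu^Td\sigma,\qquad J^2=\frac1N\operatorname{tr}D,\qquad \kappa=\frac1N\iint(u\cdot u')^4\,d\sigma\,d\sigma' .\tag{4}
$$

Thus $NJ^2$ and $N\kappa$ are the trace and the squared Hilbert–Schmidt norm of the covariance operator of $H$. We call the disorder *incoherent* if $\kappa\to0$. For uniformly distributed directions $\kappa=3J^4/(N+2)$.

For a complex symmetric matrix $G$ we write $g=u^TGu$ and put

$$
h(G)=\int\psi_T(g)\,d\sigma,\qquad \psi_T(g)=\frac{|1+Tg|-1-T\operatorname{Re}g}{T^2},\qquad \psi_0(g)=\frac12(\operatorname{Im}g)^2 .\tag{5}
$$

This function is convex. Let $h^*(W)=\sup_G\{\operatorname{Re}\operatorname{tr}GW-h(G)\}$ be its Legendre transform, and let $\mathcal C$ be the cone of complex symmetric matrices with $\operatorname{Im}W\succeq0$. The quantity that replaces (2) is

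$$
S=\sup_{W\in\mathcal C}\big\{\ln|\det(I+W/\mu)|-h^*(W)\big\}\ \ge0 .\tag{6}
$$

Our main results are the following.

**(A)** *For every $N$ and $\mu$ one has $\ln\langle N_{tot}\rangle\ge S$. If $\delta=(J^4\kappa/\mu^8)^{1/28}\le1/2$, then*

$$
S\le\ln\langle N_{tot}\rangle\le S+16\,\delta N .\tag{7}
$$

**(B)** *One has $S=0$ if and only if $\sigma\{T\le-\mu\}=0$ and*

$$
\int\frac{(u^TQu)^2}{\mu(\mu+T)}\,d\sigma\le\operatorname{tr}Q^2\quad\text{for all real symmetric }Q.\tag{8}
$$

**(C)** *Suppose that $\sigma$ is invariant under $T\to-T$, and that $|T|\le K$ and $K^{-1}I\preceq D\preceq KI$ for a fixed $K$. If $\kappa\to0$, then $N^{-1}\ln\langle N_{tot}\rangle$ tends to zero for large $\mu$ and stays bounded away from zero for small $\mu$. If $\liminf\kappa>0$, it stays bounded away from zero for every fixed $\mu$.*

So for fixed $\mu$, bounded $J$ and incoherent disorder, $S/N$ gives the complexity, and by (C) incoherence cannot be dropped. All statements concern the mean count. We have not optimized the exponent in (7). In (B), a positive $S$ need not be of order $N$ for a general sequence of models, but it is so in the example (19) below.

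A general well $\frac12x^TMx$ with $M\succeq\mu I$ is covered as well. It is reduced to (1) by a linear change of variables of norm at most one, which preserves the class (3) and does not increase $J$ or $\kappa$. For an elastic manifold with $d$ components per site and independent, identically distributed isotropic disorder, $\kappa=3J^4/(d+2)$. The error per degree of freedom in (7) therefore tends to zero with $1/d$, uniformly in the number of sites.

The proofs switch the disorder on gradually, in the spirit of Guerra's sum rules [10] and of Pastur's flow for resolvents [11]. The idea of extracting concentration from the second-order condition at a maximum is borrowed from Mourrat [12]. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms.

We begin by reducing the count to a determinant. By stationarity, the law of the number of solutions of $\mu x+\nabla V(x)=b$ does not depend on $b$. Integrating this number over a unit cube $\mathcal Q$ by the area formula, and using stationarity again, we get

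$$
\langle N_{tot}\rangle=\Big\langle|\det(\mu I+H)|\int\mathbf 1\{\mu x+\nabla V(0)\in\mathcal Q\}\,dx\Big\rangle=\big\langle|\det(I+H/\mu)|\big\rangle .\tag{9}
$$

Replacing $V$ by $V/\mu$, we set $\mu=1$ in the proofs unless $\mu$ is displayed.

Next we record some properties of $h$. Let $C_T=\{v\in\mathbb C:2\operatorname{Re}v+T|v|^2=0\}$. This is the circle $|1+Tv|=1$ for $T\ne0$, and the imaginary axis for $T=0$. Given $g$ with $y=-\operatorname{Im}g>0$, put $\rho=|1+Tg|$ and define $v\in C_T$ by

$$
1+Tv=\frac{\rho}{1+Tg}\qquad(v=iy\text{ if }T=0).
$$

Then $\operatorname{Im}v=y/\rho$, and direct substitution gives, for every $v'\in C_T$,

$$
\psi_T(g)=\operatorname{Re}(v'g)-\tfrac12|v'|^2+\tfrac12\rho\,|v-v'|^2 .\tag{10}
$$

Without its last term, the right side is a lower bound on $\psi_T(g)$ for all complex $g$. It follows that $d\psi_T=\operatorname{Re}(v\,dg)$ and $|v|\le2|g|$. We also have $0\le\psi_T(g)\le|g|^2/2$.

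For a function $v'(T,u)$ write $W[v']=\int v'uu^Td\sigma$. When $\operatorname{Im}G\prec0$, the function $h$ is differentiable at $G$, with gradient $\nabla h(G)=W[v]\in\mathcal C$. For $v'$ with values in $C_T$, Eq. (10) gives

$$
h^*(W[v'])\le\frac12\int|v'|^2d\sigma,\qquad\text{with equality for }v'=v .\tag{11}
$$

The bound $\psi_T\le|g|^2/2$ gives $h^*(W)\ge\|W\|_2^2/(2NJ^2)$. It also gives $h^*(W)\ge\|W\|_1-NJ^2/2$, whence $S\le NJ^2/2$.

Two further facts will be used more than once.

*(i) Suppose that $W$ maximizes $\phi-h^*$ over $\mathcal C$, and that $d\phi=\operatorname{Re}\operatorname{tr}(G\,dW)$ at this point, with $\operatorname{Im}G\prec0$. Then $W=\nabla h(G)$.*

Indeed, move from $W$ towards $W'=\nabla h(G)\in\mathcal C$. Convexity of $h^*$ gives $\operatorname{Re}\operatorname{tr}G(W'-W)\le h^*(W')-h^*(W)$. Hence $\operatorname{Re}\operatorname{tr}GW-h^*(W)\ge h(G)$, so $W$ is a subgradient of $h$ at $G$.

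*(ii) Let $W=\nabla h(G)$ with $\operatorname{Im}G\prec0$, and let $\|U\|\le2\eta$ with $0<\eta\le1/8$. Then*

$$
\ln|\det(I+W+U)|-h^*(W)\le S+13N\eta^{1/3}.\tag{12}
$$

To prove this, write $W=W[v]$ and let $v'$ be the point on the upper half of $C_T$ with $|v'|=|v|/2$. Since $|Tv|\le2$, we have $\operatorname{Im}v'\ge0.4|v|$. For $0<s\le1$ put $W_s=W[(1-s)v+sv']$. By (11) and convexity, $h^*(W_s)\le h^*(W)$.

For a complex unit vector $\zeta$ and $b=\int|v|\,|u\cdot\zeta|^2d\sigma$, we have

$$
|\zeta^\dagger(I+W_s)\zeta|\ge\max(1-b,\ 0.4\,sb)\ge s/5 .
$$

Thus $\|(I+W_s)^{-1}\|\le5/s$. With $s_0=\eta^{2/3}$ we obtain

$$
\ln|\det(I+W_s+U)|\le S+h^*(W)+10N\eta^{1/3}\qquad(s_0\le s\le1).
$$

The determinant is a polynomial of degree at most $N$ in $s$. By Chebyshev's extremal inequality [13], the modulus of such a polynomial at $0$ is at most its maximum on $[s_0,1]$ times $[(1+\sqrt{s_0})/(1-\sqrt{s_0})]^N\le e^{3N\eta^{1/3}}$. This proves (12).

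We now switch on the disorder. Let $H_t$ be the Hessian with Gaussian part $\sqrt t\,H_0$ and Poisson intensity $t\nu$. For complex symmetric $Z$ with $\operatorname{Im}Z\succ0$ define

$$
F(t,Z)=\ln\langle|\det(Z+H_t)|\rangle,\qquad G=(Z+H_t)^{-1}.
$$

Let $\langle\cdot\rangle_*$ denote the average with weight proportional to $|\det(Z+H_t)|$, and put $\hat G=\langle G\rangle_*$. We have $-\operatorname{Im}G=G^\dagger(\operatorname{Im}Z)G\succ0$, and $\|G\|\le1/\eta$ if $\operatorname{Im}Z\succeq\eta I$. Derivatives of $|\det|$ are thus bounded by multiples of $|\det|$, which justifies differentiating under the average.

Adding $s\,uu^T$ to $H_t$ multiplies the weight by $|1+sg|=1+s\operatorname{Re}g+\frac12s^2y^2+O(s^3)$. The Gaussian part therefore contributes $\frac12\int y^2d\sigma_0$ to the generator of $H_t$. The waves contribute $\int(|1+Tg|-1)\,d\nu$, and $\int Tg\,d\nu=0$. Consequently, for every complex symmetric direction $E$,

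$$
\begin{gathered}
\partial_tF=\langle h(G)\rangle_*,\qquad \partial_EF=\operatorname{Re}\operatorname{tr}\hat GE,\\
\partial_E^2F=\operatorname{Var}_*(\operatorname{Re}\operatorname{tr}GE)-\operatorname{Re}\langle\operatorname{tr}(GE)^2\rangle_* .
\end{gathered}\tag{13}
$$

The lower bound in (A) follows at once. For $W\in\mathcal C$ and $\eta>0$,

$$
\frac d{dt}F\big(t,(1+i\eta)I+(1-t)W\big)=\langle h(G)-\operatorname{Re}\operatorname{tr}GW\rangle_*\ge-h^*(W).\tag{14}
$$

Integrating over $0\le t\le1$ and letting $\eta\to0$ gives $\ln\langle N_{tot}\rangle\ge S$.

For the upper bound we re-optimize $W$ at each time and add an auxiliary field $U$. Set $\eta=\delta^3\le1/8$ and

$$
\Theta(t)=\max_{W,U\in\mathcal C}\Big\{F\big(t,(1+i\eta)I+(1-t)W+U\big)-(1-t)h^*(W)-\frac{\|U\|_2^2}{2\eta^2}\Big\}.\tag{15}
$$

The function $F$ is Lipschitz in $Z$ on the relevant set, while $h^*$ is lower semicontinuous and grows at least quadratically. Comparison with $W=0$ and with $U=0$ shows that the maximum is attained, with $W$, $h^*(W)$ and $U$ bounded uniformly in $t<1$. Hence $\Theta$ is Lipschitz on $[0,1]$. Wherever it is differentiable, $\Theta'$ is the partial derivative in $t$ at any maximizer.

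Fix $t<1$ and a maximizer. By (i), $W=\nabla h(\hat G)$, and so

$$
\Theta'(t)=\langle h(G)\rangle_*-h(\hat G)\le\frac2\eta\int\langle|u^T(G-\hat G)u|\rangle_*\,d\sigma\le\frac{2J\sqrt N}{\eta}\Big(\int\operatorname{Var}_*(g)\,d\sigma\Big)^{1/2}.\tag{16}
$$

Here $\operatorname{Var}_*(g)=\langle|g-\langle g\rangle_*|^2\rangle_*$, and we used $|v|\le2/\eta$.

The matrix $\eta^2\overline{\hat G}$ lies in the interior of $\mathcal C$. Moving $U$ towards it would increase (15) to first order, unless $U=\eta^2\overline{\hat G}$. So $U$ is an interior point and $\|U\|\le\eta$. The second-order condition in $U$ reads $\partial_E^2F\le\|E\|_2^2/\eta^2$. By (13),

$$
\operatorname{Var}_*(\operatorname{Re}\operatorname{tr}GE)\le2\|E\|_2^2/\eta^2\qquad\text{for all }E.\tag{17}
$$

Let $\Gamma$ be the sum of the covariance operators of $\operatorname{Re}G$ and $\operatorname{Im}G$ under $\langle\cdot\rangle_*$, acting on real symmetric matrices. Its norm is at most $4/\eta^2$ by (17), and its trace is at most $\langle\|G\|_2^2\rangle_*\le N/\eta^2$. Its Hilbert–Schmidt norm is therefore at most $2\sqrt N/\eta^2$. The integral $\int\operatorname{Var}_*(g)\,d\sigma$ is the Hilbert–Schmidt product of $\Gamma$ with the covariance operator of $H$. Thus

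$$
\int\operatorname{Var}_*(g)\,d\sigma\le\frac{2N\sqrt\kappa}{\eta^2},\qquad \Theta'(t)\le\frac{3NJ\kappa^{1/4}}{\eta^2}=3\delta N .\tag{18}
$$

At $t=0$, fact (ii) applies to the perturbation $i\eta I+U$ and gives $\Theta(0)\le S+13\delta N$. At $t=1$ we have $\Theta(1)\ge F(1,(1+i\eta)I)\ge\ln\langle N_{tot}\rangle$. This proves (A).

We turn to the threshold (B), for which we need the inequality

$$
\ln|\det(I+X)|\le\operatorname{Re}\operatorname{tr}X+\tfrac12\|X\|_2^2 .
$$

It follows by applying $\ln s\le s-1$ to the squared singular values of $I+X$.

Assume the conditions in (B). For $T>-1$ one has $\psi_T(1+z)\le|z|^2/[2(1+T)]$. By (8), applied to real and imaginary parts, $h(I+E)\le\frac12\|E\|_2^2$. Testing $h^*(W)$ with $G=I+\overline W$ gives

$$
h^*(W)\ge\operatorname{Re}\operatorname{tr}W+\tfrac12\|W\|_2^2\ge\ln|\det(I+W)|,
$$

so $S=0$.

Conversely, assume $S=0$. Let $b(T,u)\ge0$ be bounded and vanish for large $|T|$. Take $v'$ on the upper half of $C_T$ with $|v'|=\epsilon b$, so that $v'=i\epsilon b-\epsilon^2Tb^2/2+O(\epsilon^3)$. Inserting $W[v']$ in (6), using (11) and expanding to order $\epsilon^2$, we find

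$$
\|W[b]\|_2^2\le\int(1+T)\,b^2\,d\sigma .
$$

Choosing indicator functions for $b$ shows that $\sigma\{T\le-1\}=0$. The inequality extends to signed $b$, because $\|W[b]\|_2^2=\iint bb'(u\cdot u')^2d\sigma\,d\sigma'$.

Now take $b=u^TQu/(1+T)$ on $\{1/l\le1+T\le l\}$ and $b=0$ elsewhere. The number $\beta=\int(1+T)b^2d\sigma=\operatorname{tr}QW[b]$ satisfies $\beta\le\|Q\|_2\sqrt\beta$. Letting $l\to\infty$ gives (8), and (B) is proved.

The formula becomes scalar when $\sigma=N\,m(dT)\,\omega(du)$, where $\omega$ is a probability measure with $\int uu^Td\omega=I/N$. Rotational invariance of $\omega$ is not needed. With $h_1(g)=\int\psi_T(g)\,dm$,

$$
\frac SN=\sup_{\operatorname{Im}w\ge0}\{\ln|1+w/\mu|-h_1^*(w)\}.\tag{19}
$$

Indeed, Jensen's inequality gives $h(G)\ge Nh_1(\operatorname{tr}G/N)$. Hence $h^*(wI)\le Nh_1^*(w)$, which is the lower bound in (19). For the upper bound, triangularize $W$ in an orthonormal basis $\zeta_j$, so that its eigenvalues are $w_j=\zeta_j^\dagger W\zeta_j$ and $\operatorname{Im}w_j\ge0$. For $G=\sum_jg_j\operatorname{Re}(\zeta_j\zeta_j^\dagger)$, convexity gives $h(G)\le\sum_jh_1(g_j)$, while $\operatorname{tr}GW=\sum_jg_jw_j$. Thus $h^*(W)\ge\sum_jh_1^*(w_j)$, as required.

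For fixed $m$ and incoherent directions, (19) is the limiting complexity. By (B) in dimension one, it vanishes exactly when $m\{T\le-\mu\}=0$ and $\int dm/[\mu(\mu+T)]\le1$.

For a Gaussian field, $m$ is a mass $J^2$ at the origin. Then (19) is the maximum of $\frac12\ln(1+b^2/\mu^2)-b^2/2J^2$ over $b\ge0$, which is (2). For waves $a\cos(u\cdot x+\phi)$ with uniform phases and mean number $\alpha N$, the integral equals $\alpha(\mu/\sqrt{\mu^2-a^2}-1)$ when $\mu>a$. The transition is then at

$$
\mu_c=\frac{a(1+\alpha)}{\sqrt{1+2\alpha}}
$$

for every incoherent $\omega$ as above.

We now prove (C). For $0<\epsilon\le1/K$, let $v_0$ be the point on the upper half of $C_T$ with $|v_0|=\epsilon$. By the symmetry of $\sigma$, the matrix $W=W[v_0]$ is purely imaginary, and $\operatorname{Im}W\succeq\epsilon I/2K$. Taking $\epsilon=1/K$ in (6) gives $S/N\ge-\ln(2K^2\mu)-1/2K$, which is positive for small $\mu$. On the other hand, $\int(u^TQu)^2d\sigma\le K\operatorname{tr}Q^2$, so $S=0$ as soon as $\mu(\mu-K)\ge K$. Together with (A), this proves the first assertion.

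For the second assertion we set $\mu=1$ again, adjusting $K$. Suppose that along a subsequence $\kappa\ge c>0$, while $\ln\langle N_{tot}\rangle\le\epsilon^2N$ with $\epsilon=\epsilon_N\to0$. Below, $C$ denotes positive constants that depend only on $K$. We shall show that a diagonal entry of the Hessian would then have an impossible limit law.

Along $Z_t=I+(1-t)W$, Eqs. (10) and (13) give

$$
\frac d{dt}F(t,Z_t)=\frac12\Big\langle\int\rho|v-v_0|^2d\sigma\Big\rangle_*-\frac12\epsilon^2NJ^2 .
$$

Since $F(0,Z_0)\ge0$ and $F(t,Z_t)\to\ln\langle N_{tot}\rangle$ as $t\to1$, there is a $t\in[\frac14,\frac12]$ with

$$
\Big\langle\int\rho|v-v_0|^2d\sigma\Big\rangle_*\le C\epsilon^2N.\tag{20}
$$

Fix this $t$ and put $\ell=|Gu|$. From $-\operatorname{Im}G=G^\dagger(\operatorname{Im}Z_t)G$ we obtain

$$
\epsilon|g|^2\le\epsilon\ell^2\le Cy\le C\rho|v| .
$$

This has three consequences.

- We have $\rho\ge\epsilon/C$. Indeed, if $\rho<1/2$, then $|Tg|>1/2$ and $|g|>1/2K$, while $\rho\ge|T|y$. By (20), therefore, $\langle\int|v|\,d\sigma\rangle_*\le C\sqrt\epsilon\,N$.
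- We have $|v-v_0|\ell\le C\sqrt\rho\,|v-v_0|\sqrt{|v|/\epsilon}$. By the Cauchy–Schwarz inequality, $\langle\int|v-v_0|\ell\,d\sigma\rangle_*\le C\epsilon^{3/4}N$.
- Since $\rho\le1+K\ell$, we have $\epsilon\ell\le\epsilon+C|v|$.

Combining them, we get

$$
\Big\langle\int(|v|+\epsilon)(1+\ell)\,d\sigma\Big\rangle_*\le C\sqrt\epsilon\,N.\tag{21}
$$

For a real unit vector $u_0$ put $q=(u\cdot u_0)^2$ and $\xi=u_0^TH_tu_0$. Let $\Phi=e^{iz\xi}$ and $\chi(z)=\langle\Phi\rangle_*$ for real $z$. Introduce the entire functions

$$
A(z)=\int\frac{e^{izTq}-1}{T}\,uu^Td\sigma,\qquad
\Omega(z)=\det(I+tA(z))\,\exp\Big(t\int\frac{e^{izTq}-1-izTq}{T^2}\,d\sigma\Big).
$$

Quotients at $T=0$ are understood as limits. Gaussian integration by parts and Mecke's formula [14] combine into

$$
\langle H_t\Psi(H_t)\rangle=t\int uu^T\Big\langle\frac{\Psi(H_t+Tuu^T)-\Psi(H_t)}T\Big\rangle d\sigma .
$$

We apply this to $\Psi=|\det(Z_t+H_t)|\,G\Phi$ and to $\Psi=|\det(Z_t+H_t)|\,\Phi$. Adding $Tuu^T$ multiplies $|\det|$ by $\rho=(1+Tv)(1+Tg)$, divides $u^TG$ by $1+Tg$, and multiplies $\Phi$ by $e^{izTq}$. Using $(Z_t+H_t)G=I$, we obtain

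$$
(I+tA)\langle G\Phi\rangle_*=\chi I-\Big\langle\Phi\int\big[tve^{izTq}+(1-t)v_0\big]uu^TG\,d\sigma\Big\rangle_*,
$$

$$
\chi'=it\chi\,u_0^TAu_0+t\operatorname{tr}\big(A'\langle G\Phi\rangle_*\big)+it\Big\langle\Phi\int qe^{izTq}\,v\,(1+Tg)\,d\sigma\Big\rangle_* .
$$

Let $P=\int q\,uu^Td\sigma$, so that $\operatorname{tr}P\le K$. By the Cauchy–Schwarz inequality, $A=P^{1/2}\Gamma_1P^{1/2}$ and $A'=P^{1/2}\Gamma_2P^{1/2}$ with $\|\Gamma_1\|\le|z|$ and $\|\Gamma_2\|\le1$. For $|z|\le1/K$ it follows that

$$
A'(I+tA)^{-1}=P^{1/2}\Gamma_2(I+tP\Gamma_1)^{-1}P^{1/2},
$$

and the factor between the square roots has norm at most $2$. On this interval, eliminating $\langle G\Phi\rangle_*$ gives $|\Omega'/\Omega|\le C$ and

$$
\Big|\chi'-\frac{\Omega'}\Omega\chi\Big|\le R(u_0):=\Big\langle\int(|v|+\epsilon)\big[q\rho+2|P^{1/2}Gu|\,|P^{1/2}u|\big]d\sigma\Big\rangle_* .\tag{22}
$$

Now integrate over $u_0$ against the directional marginal of $\sigma$. The integral of $q$ is at most $K$, and that of $P$ is at most $K^2I$. By (21), the integral of $R$ is at most $C\sqrt\epsilon\,N$. The integral of $u_0^TPu_0$ equals $N\kappa\ge cN$. Since $u_0^TPu_0\le K$ and the total mass is at most $KN$, the set where $u_0^TPu_0\ge c/2K$ has mass at least $cN/2K$. We may therefore choose $u_0$ in this set with $R(u_0)\to0$. As $\chi(0)=\Omega(0)=1$, Eq. (22) shows that $\chi-\Omega\to0$ uniformly on $[-1/K,1/K]$.

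The functions $\Omega$ are bounded on compact subsets of $\mathbb C$, uniformly in $N$, because $\|A(z)\|_1\le K|z|e^{K|z|}$ and $\int q^2d\sigma\le K$. A subsequence converges to an entire function $\Omega_\infty$. The laws of $\xi$ under $\langle\cdot\rangle_*$ are then tight, and the characteristic function of any limit law agrees with $\Omega_\infty$ near the origin. A law whose characteristic function agrees near the origin with an entire function has all exponential moments, and they are given by that function [15]. Hence $\Omega_\infty(is)>0$ for all real $s$.

However, for $s>0$ the symmetry of $\sigma$ gives

$$
A(is)=-\int\frac{\sinh(sTq)}T\,uu^Td\sigma\preceq-sP .
$$

So $I+tA(is)$ becomes singular at some $s\le8K/c$, and $\Omega_\infty$ has a zero on the imaginary axis. This contradiction proves (C).

Finally, we show how to locate the maximum in (6) in the anisotropic case, and use the same computation to treat a prescribed number of waves. Let $S_\eta$ denote (6) with $I$ replaced by $(1+i\eta)I$, where $\eta\ge0$. Suppose that $G$, with $\operatorname{Im}G\prec0$, solves

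$$
G^{-1}=(1+i\eta)I+W,\qquad W=\nabla h(G).\tag{23}
$$

For $\eta>0$ a solution exists by (i), and $S\le S_\eta\le S+13N\eta^{1/3}$ for $\eta\le1/8$ by (ii). We claim that every solution is a global maximizer, so that

$$
S_\eta=-\ln|\det G|-h^*(W),\qquad h^*(W)=\operatorname{Re}\operatorname{tr}GW-h(G).\tag{24}
$$

The argument adapts the Perron–Frobenius stability bound for the matrix Dyson equation [16]; compare the convexity property found in [4].

Diagonalizing the real and imaginary parts of $G^{-1}$ by a common congruence, we find a real invertible $L$ with $L^TG^{-1}L=e^{i\theta}$. Here $\theta$ is diagonal, with entries in $(0,\pi)$. On real symmetric matrices consider the map

$$
X\mapsto\int\rho^{-1}(u^TLXL^Tu)\,L^Tuu^TL\,d\sigma .
$$

It is self-adjoint and order-preserving, and it sends $\sin\theta\succ0$ to $L^T(\operatorname{Im}W)L\preceq\sin\theta$. Its iterates are therefore bounded, so its norm is at most one. For $E=LXL^T$ with $X$ complex symmetric, this gives $\int\rho^{-1}|u^TEu|^2d\sigma\le\|X\|_2^2$.

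Let $h^{(r)}$ be the function (5) for the intensity $r\nu$, where $r>0$. Apply $r|w|\le|w|^2/2\rho+r^2\rho/2$ to $w=1+Tu^T(G+E)u$, and expand the Gaussian part directly. The result is

$$
h^{(r)}(G+E)\le h(G)+\operatorname{Re}\operatorname{tr}WE+\tfrac12\|X\|_2^2+\Delta_r,\qquad \Delta_r=\frac{r^2-1}2\int\rho\,d\nu-(r-1)\int d\nu .
$$

Given $W'\in\mathcal C$, choose $X=\overline{L^T(W'-W)L}$ and test the Legendre transform at $G+E$. This gives the first of the two bounds

$$
(h^{(r)})^*(W')\ge h^*(W)+\operatorname{Re}\operatorname{tr}G(W'-W)+\tfrac12\|X\|_2^2-\Delta_r,
$$

$$
\ln|\det(G^{-1}+W'-W)|\le-\ln|\det G|+\operatorname{Re}\operatorname{tr}G(W'-W)+\tfrac12\|X\|_2^2 .
$$

The second is the determinant inequality used for (B), applied to $e^{-i\theta}\overline X$. Subtracting them with $r=1$ proves (24).

For general $r$ we learn more. Keep $V_0$ and the law of a single wave fixed, and write $S(\lambda)$ for (6) when the mean number of waves is $\lambda$. The subtraction shows that $S_\eta(\lambda)+\lambda$, as a function of $\lambda^2$, has a supporting line from above at every point. Letting $\eta\to0$, we conclude that

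$$
p(\lambda)=S(\lambda)+\lambda\quad\text{is a concave function of }\lambda^2 .\tag{25}
$$

This yields our last result.

**(D)** *Let (3) contain exactly $n$ independent, identically distributed waves, with $n/N$ bounded away from $0$ and $\infty$. Fix $\mu$, and suppose that the Poisson model with mean number $n$ has bounded $J$ and $\kappa\to0$. Then*

$$
\ln\langle N_{tot}\rangle=\min_{0<\lambda\le n}\Big\{S(\lambda)+\lambda-n+n\ln\frac n\lambda\Big\}+o(N).\tag{26}
$$

This covers the model of [6] without the self-averaging assumption made there, and it allows anisotropic directions.

To prove it, let $a_k$ be the mean count with exactly $k$ waves, which is again given by (9). The determinant is affine in each curvature, so $a_k$ is nondecreasing by Jensen's inequality. By (A),

$$
\ln\sum_k\frac{\lambda^ka_k}{k!}=p(\lambda)+o(N)\qquad\text{uniformly for }0<\lambda\le2n .\tag{27}
$$

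Keeping only the term $k=n$ gives the upper bound in (26).

For the lower bound, fix $0<\gamma<1/4$, put $n'=(1-\gamma)n$, and let $\lambda_*$ minimize $p(\lambda)-n'\ln\lambda$ over $\lambda>0$. The function $S(\lambda)$ is nonnegative and nondecreasing, and $S(n)=O(N)$. Hence $c'N\le\lambda_*\le n'$, with $c'>0$ independent of $\gamma$. By (25) there is a $\Lambda$ with $p(r\lambda_*)\le p(\lambda_*)+\Lambda(r^2-1)/2$ for all $r>0$. Minimality of $\lambda_*$ forces $\Lambda=n'$.

By (27), the probabilities $\pi_k\propto\lambda_*^ka_k/k!$ then satisfy

$$
\ln\sum_k\pi_kr^k\le\frac{n'}2(r^2-1)+o(N)\qquad(\tfrac12\le r\le2).
$$

Chernoff's bound shows that they concentrate on $|k-n'|\le\gamma n$. So some $k\in[(1-2\gamma)n,\,n]$ has $\pi_k\ge1/(2n+2)$. For this $k$, Stirling's formula gives

$$
\ln a_n\ge\ln a_k\ge p(\lambda_*)-n+n\ln(n/\lambda_*)-O(\gamma N)-o(N).
$$

Letting $N\to\infty$ and then $\gamma\to0$ proves (D).

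In summary, for the landscapes (3) the variational expression (6) bounds the logarithm of the mean number of stationary points from below in every dimension. It gives the complexity whenever the disorder is of bounded strength and incoherent, and it vanishes exactly under the conditions of (B). For the bounded, symmetric, nondegenerate disorder considered in (C), the transition found in [1] occurs precisely when the directions are incoherent.

---

[1] Y. V. Fyodorov, Phys. Rev. Lett. **92**, 240601 (2004).

[2] Y. V. Fyodorov and I. Williams, J. Stat. Phys. **129**, 1081 (2007).

[3] A. Auffinger and Q. Zeng, *Complexity of Gaussian random fields with isotropic increments*, arXiv:2007.07668.

[4] G. Ben Arous, P. Bourgade and B. McKenna, *Landscape complexity beyond invariance and the elastic manifold*, arXiv:2105.05051; *Exponential growth of random determinants beyond invariance*, arXiv:2105.05000.

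[5] Y. V. Fyodorov and P. Le Doussal, *Manifolds in high dimensional random landscape: complexity of stationary points and depinning*, arXiv:1908.09217.

[6] B. Lacroix-A-Chez-Toine, S. Belga Fedeli and Y. V. Fyodorov, *Superposition of random plane waves in high spatial dimensions: random matrix approach to landscape complexity*, arXiv:2202.03815.

[7] B. Lacroix-A-Chez-Toine and Y. V. Fyodorov, *Superposition of plane waves in high spatial dimensions: from landscape complexity to the deepest minimum value*, arXiv:2411.09687.

[8] A. Maillard, G. Ben Arous and G. Biroli, *Landscape complexity for the empirical risk of generalized linear models*, in Mathematical and Scientific Machine Learning (PMLR, 2020).

[9] J. Kent-Dobias, *Stationary point complexity via minimal supersymmetry breaking*, arXiv:2606.28298.

[10] F. Guerra, Fields Inst. Commun. **30**, 161 (2001).

[11] L. A. Pastur, Theor. Math. Phys. **10**, 67 (1972).

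[12] J.-C. Mourrat, *Nonconvex interactions in mean-field spin glass models*, Probab. Math. Phys. **2**, 281 (2021).

[13] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed. (Wiley, 1990).

[14] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017), Ch. 4.

[15] E. Lukacs, *Characteristic Functions*, 2nd ed. (Griffin, 1970), Ch. 7.

[16] O. Ajanki, L. Erdős and T. Krüger, Probab. Theory Relat. Fields **173**, 293 (2019).
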